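# Sharp Stability Thresholds for Deep Network Initialization with Sparsity Inducing Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation functions that set most hidden outputs to zero can lower the cost of a deep network, provided that variance propagates stably at initialization. Price et al. (2024) proved that on the Edge of Chaos the shifted ReLU and soft thresholding have an unstable variance fixed point, and that clipping at any finite level $m$ makes it locally stable at infinite width. They asked for the largest $m$ that is stable at a given width. We determine this level asymptotically, with the exact constant, for feedforward and convolutional networks of width $N$ and any depth $N^{1/3}\ll L\le e^{o(N)}$. We also replace local stability by the complete phase diagram of the variance map, and extend the instability theorem to all monotone activations with sparsity $s>1/2$. Among these, the clipped ReLU is exactly optimal at a given Lipschitz gain. As $s\to1$, global stability of a monotone activation raises the smallest attainable variance per layer of the Jacobian spectrum from $(1-s)^{-1}$ to $(1-s)^{-2+o(1)}$. We find the sharp asymptotics of this cost, and show that it disappears without monotonicity.

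## 1 Introduction

A hidden unit whose output is zero enters no multiplication in the next layer. This makes activation functions with a large dead zone attractive for reducing the cost of training and inference. The proportion of zeros they produce depends on the variance of their inputs, as does the rate at which gradients grow. Their use in very deep networks therefore requires an initialization that holds this variance in place from the first layer to the last.

We treat feedforward networks (DNNs) and one-dimensional convolutional networks (CNNs) together. Each layer has $N$ channels and $n$ locations $\alpha\in\mathbb Z/n\mathbb Z$, and

$$h_j^{l+1}(\alpha)=\sum_{i=1}^N\sum_{|\beta|\le k}W^{l+1}_{ij}(\beta)\,\phi\big(h_i^l(\alpha+\beta)\big)+b_j^{l+1}.\tag{1}$$

A DNN is the case $n=1$, $k=0$. For a CNN we assume $3\le 2k+1\le n$. Weights and biases are independent centered Gaussians with variances $\sigma_w^2/((2k+1)N)$ and $\sigma_b^2$. The channels of the first layer are i.i.d. $\mathcal N(0,\Sigma^1)$, with $\Sigma^1$ determined by the input. An *activation* is a nonconstant Lipschitz function with $\phi(0)=0$. Throughout, $Z$ is a standard Gaussian with density $\gamma$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$.

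### 1.1 Main Results

Given the earlier layers, the channels of layer $l$ are exactly i.i.d. $\mathcal N(0,\Sigma^l)$, where

$$\Sigma^{l+1}_{\alpha\alpha'}=\sigma_b^2+\frac{\sigma_w^2}{(2k+1)N}\sum_{i,\beta}\phi\big(h_i^l(\alpha+\beta)\big)\phi\big(h_i^l(\alpha'+\beta)\big).\tag{2}$$

Let $q^l\in\mathbb R^n$ be the diagonal of $\Sigma^l$, and $\bar q^l$ the average of its entries. The conditional mean of $q^{l+1}$ is $\mathcal A V_\phi(q^l)$. Here $\mathcal A$ averages over the kernel window, and the variance map

$$V_\phi(q)=\sigma_w^2\,\mathbb E\,\phi(\sqrt qZ)^2+\sigma_b^2$$

acts entrywise. Put $\chi_\phi(q)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt qZ)^2$. Initialization on the Edge of Chaos (EoC) means that $V_\phi(q^*)=q^*$ and $\chi_\phi(q^*)=1$ (Poole et al., 2016; Xiao et al., 2018). Rescaling the pre-activations and the argument of $\phi$ reduces to $q^*=1$, so we always take

$$\sigma_w^2=1/\mathbb E\,\phi'(Z)^2,\qquad \sigma_b^2=1-\sigma_w^2\,\mathbb E\,\phi(Z)^2.$$

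The Gaussian Poincaré inequality, applied to the odd extension of each half of $\phi$, gives $\sigma_b^2\ge0$. The *sparsity* of $\phi$ is $\mathbb P(\phi(Z)=0)$.

For $\tau>0$ and $0<m\le\infty$ let

$$\mathsf{CReLU}_{\tau,m}(x)=\min\{(x-\tau)_+,m\},\qquad \mathsf{CST}_{\tau,m}(x)=\operatorname{sign}(x)\,\mathsf{CReLU}_{\tau,m}(|x|).$$

At $m=\infty$ these are the shifted ReLU and soft thresholding. On the EoC the two functions have the same variance map, which we denote by $V_{\tau,m}$. The main theorem of Price et al. (2024) has two parts. Without clipping, $V'_{\tau,\infty}(1)=1$ and $V''_{\tau,\infty}>0$, so the fixed point is unstable. With clipping it is locally stable, because

$$\delta(m):=1-V'_{\tau,m}(1)=\frac{m\,\gamma(\tau+m)}{\Phi(\tau+m)-\Phi(\tau)}>0.\tag{3}$$

Since (3) holds for every finite $m$, it does not separate good clipping levels from bad ones. We strengthen the theorem in three ways.

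**All monotone activations.** The instability extends, in quantitative form, to every monotone activation with sparsity above $1/2$ (Theorem 1). Clipping is the optimal monotone remedy, and we compute its cost (Theorem 3).

**Global stability.** There is a critical level $m_c(\tau)$. Below it, every initial variance converges to $1$. For finite $m$ above it there are exactly two further fixed points, and both are chaotic (Theorem 2).

**Finite width.** For normalized inputs, the variance stays near $1$ in all $L$ layers or diverges according to whether $\delta(m)$ is above or below

$$\delta_c=\left(\frac{a^2v}{N}\log\frac{L^3}{N}\right)^{1/3},\qquad a=\frac{\tau\gamma(\tau)}{4\bar\Phi(\tau)},\qquad v=\frac{\operatorname{Var}\big(\phi_\infty(Z)^2\big)}{(1-s)^2}\tag{4}$$

(Theorem 4). Here $\phi_\infty$ is the unclipped activation and $s$ is its sparsity. This gives an asymptotically exact answer to the last question in Section 5 of Price et al. (2024).

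### 1.2 Related work

Price et al. (2024) observed the additional fixed points in plots and connected them to failures of training. The closest later work is by Dent and Tanner (2026), who study the role of $q^*$, compute $V''_{\tau,m}$, and bound the order $1/N$ correction to the mean variance using the recursions of Roberts et al. (2022). For large $m$ their bound is $O(1/(N\delta(m)^2))$. At $\delta(m)=\delta_c/2$ this tends to zero, while Theorem 4 shows that the variance diverges. The transition is therefore not detected at that order.

For other activations, Hayou et al. (2018) give sufficient conditions for the variance map to be a contraction, and Wolinski and Arbel (2022) construct a monotone activation with infinitely many stable fixed points. At finite width, Li et al. (2022) derive diffusion limits for nearly linear activations, Caesar (2026) calculates the $1/N$ shift of the EoC, and Avelin (2026) proves metastability for rounded tanh networks.

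The mechanism behind Theorem 4 is escape over a potential barrier (Kramers, 1940; Freidlin and Wentzell, 2012); see Giacomin and Merle (2013) for diffusions near a degenerate fixed point. Our proof uses exponential test functions, in the spirit of Feng and Kurtz (2006). The rearrangement step in Theorem 1 is the bathtub principle (Lieb and Loss, 2001).

### 1.3 Organisation of the paper

Section 2 states the instability theorem for monotone activations. Section 3 gives the phase diagram of the clipped activations and their optimality. Section 4 treats finite width, and Section 5 lists open problems. The proofs are in Appendices A–C.

## 2 The instability of monotone sparsifying activation functions

For $R\in(1,\infty]$, call $\phi$ *$R$-stable* if the iterates of $V_\phi$ converge to $1$ from every $q\in[0,R)$. When $R=\infty$ we say *globally stable*. If $\phi$ is monotone then $V_\phi$ is nondecreasing, so $R$-stability requires $V_\phi(q)<q$ on $(1,R)$.

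Two quantities describe how unevenly an activation distributes the gradient over a layer:

$$G(\phi)=\frac{\|\phi'\|_\infty^2}{\mathbb E\,\phi'(Z)^2},\qquad K(\phi)=\frac{\mathbb E\,\phi'(Z)^4}{(\mathbb E\,\phi'(Z)^2)^2}.$$

The *gain* $G$ is the squared Lipschitz constant of $\sigma_w\phi$. The ratio $K$ governs the input-output Jacobian $J$ of a DNN: in the infinite-width calculation of Pennington et al. (2018), the spectrum of $JJ^\top$ has variance $LK$ for Gaussian weights. We use this only to interpret $K$.

Since $\phi'=0$ almost everywhere on the zero set of $\phi$, the Cauchy–Schwarz inequality shows that sparsity at least $s$ forces

$$G\ge K\ge 1/(1-s).\tag{5}$$

The two unclipped activations attain equality. For the clipped ones, $G=K=\sigma_w^2$.

**Theorem 1.** *Let $1/2<s<1$ and $\tau=\Phi^{-1}(s)$. Let $\phi$ be a monotone activation with sparsity at least $s$, and define $m\in(0,\infty]$ by $\Phi(\tau+m)-\Phi(\tau)=1/G(\phi)$. Then for all $q\ge1$,*

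$$V'_\phi(q)\ge V'_{\tau,m}(q)\tag{6}$$

*and*

$$V_\phi(q)-1\ge\frac{\bar\Phi(\tau/\sqrt q)-\bar\Phi(\tau)}{K(\phi)\,\gamma(\tau)^2}.\tag{7}$$

At $m=\infty$, (6) gives $V_\phi(q)>q$ for all $q>1$, which is the instability found by Price et al. (2024). In general it says that, at given sparsity and gain, no monotone activation reduces excess variance faster than $\mathsf{CReLU}_{\tau,m}$. This includes smooth, two-sided and asymmetric variants.

## 3 Gaining global stability via clipping

Let $\kappa=\max_{x>0}x^2\bar\Phi(x)\approx0.166$.

**Theorem 2.** *For every $\tau>0$ there is $m_c(\tau)\in(0,\infty)$ such that $V=V_{\tau,m}$ behaves as follows.*

1. *If $m<m_c$, there is $\theta<1$ with $|V(q)-1|\le\theta|q-1|$ for all $q\ge0$.*
2. *If $m=m_c$, there are exactly two fixed points $1<q_c$, and $V'(q_c)=1$.*
3. *If $m_c<m<\infty$, there are exactly three fixed points $1<q_-<q_+$, and $V'(q_-)>1>V'(q_+)$. The basins of $1$ and $q_+$ are $[0,q_-)$ and $(q_-,\infty)$.*

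*Every fixed point $q\ne1$ has $\chi_\phi(q)>1$. The function $m_c$ is strictly decreasing, and $m_c(\tau)\sim\tau^2\gamma(\tau)/\kappa$ as $\tau\to\infty$.*

Thus $(m_c,q_c)$ can be computed as the only solution with finite $m$ of $V_{\tau,m}(q)=q$ and $V'_{\tau,m}(q)=1$. The infinite-channel CNN recursion $q^{l+1}=\mathcal AV(q^l)$ has the same threshold, since $\mathcal A$ fixes constant vectors and does not increase the maximum norm.

Theorems 1 and 2 together determine the cost of stability. Let $K_R(s)$ be the infimum of $K(\phi)$ over monotone $R$-stable activations with sparsity at least $s$.

**Theorem 3.** *Let $1/2<s<1$ and $\tau=\Phi^{-1}(s)$.*

1. *A monotone, globally stable activation with sparsity at least $s$ and gain $G$ exists if and only if $G>[\Phi(\tau+m_c(\tau))-\Phi(\tau)]^{-1}$.*
2. *As $s\to1$, with $1<R<\infty$ fixed,*
$$K_\infty(s)\sim\frac{\kappa}{4(1-s)^2\log^2(1-s)},\qquad K_R(s)\sim\frac{\bar\Phi(\tau/\sqrt R)}{(R-1)\gamma(\tau)^2}=(1-s)^{-2+1/R+o(1)}.$$
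*Clipped ReLUs attain both asymptotics.*
3. *The non-monotone activation $\phi(x)=\operatorname{dist}\big((x-\tau)_+,\sqrt{2(1-s)}\,\mathbb Z\big)$ has sparsity $s$, is globally stable, and has $G=K=1/(1-s)$.*

By (5), the values in part 3 are the smallest possible. The additional power of $1/(1-s)$ in part 2 is therefore due to monotonicity.

## 4 Choosing the clipping magnitude at finite width

If the input is normalized to variance $1$, levels above $m_c$ can still be used, as long as the fluctuations in (2) do not carry the variance past $q_-$. The next theorem identifies when they do. Set $\delta(\infty)=0$.

**Theorem 4.** *Fix $\tau>0$, $n$, $k$, and one of the families $\mathsf{CReLU}_{\tau,m}$ and $\mathsf{CST}_{\tau,m}$. Let $N\to\infty$, with $m=m_N\in(0,\infty]$ and with $L=L_N$ satisfying $L^3/N\to\infty$ and $\log L=o(N)$. Let $\Sigma^1$ be any covariance matrix with unit diagonal, and define $\delta_c$ by (4).*

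1. *If $\liminf\delta(m)/\delta_c>1$, then $\max_{l\le L}\|q^l-\mathbf 1\|_\infty\to0$ in probability.*
2. *If $\limsup\delta(m)/\delta_c<1$, then $\bar q^L\to\infty$ in probability.*

*In particular, put*

$$m_{N,L}=\sqrt{w+\log w}-\tau,\qquad w=-\log\big(2\pi\bar\Phi(\tau)^2\delta_c^2\big).\tag{8}$$

*For every fixed $t>0$, part 1 applies if $m\le m_{N,L}-t/\sqrt w$, and part 2 applies if $m\ge m_{N,L}+t/\sqrt w$.*

At polynomial depth, $m_{N,L}\sim\sqrt{(2/3)\log N}$. The threshold does not depend on $n$ or $k$. The reason is that the locations of a CNN become almost perfectly correlated long before an escape occurs, so averaging over them does not reduce the noise.

In part 1, Hoeffding's inequality and a union bound show that, with probability tending to one, every layer has a fraction $s+o(1)$ of zeros. In part 2, the fraction of zeros in the last layer of a DNN tends to $1/2$ for $\mathsf{CReLU}$ and to $0$ for $\mathsf{CST}$. The intended sparsity is thus lost at the same threshold.

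## 5 Conclusions and avenues for future work

Two levels govern clipped sparsifying activations. The level $m_c(\tau)$ decides whether all input variances are corrected, and $m_{N,L}$ decides whether a normalized input withstands the noise of a finite network. At given sparsity and gain, no monotone activation has a larger basin of attraction than the clipped ReLU.

These results concern initialization and make no claim about training. Theorem 4 is asymptotic at fixed sparsity, and it does not cover $L=O(N^{1/3})$ or exponential depth. Error bounds at moderate widths, and a version in which $s\to1$ with $N$, would be useful. It also remains to be tested whether the non-monotone activation of Theorem 3 trains well.

## Reproducibility

No experiments are reported, and no proof relies on numerical computation.

## A Variance maps of monotone activations

Substituting $w=(z^2-x^2)/2$ in the tail integral shows that

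$$\frac{x\bar\Phi(x)}{\gamma(x)}=\int_0^\infty\frac{xe^{-w}}{\sqrt{x^2+2w}}\,dw\quad\text{is increasing for }x>0.\tag{9}$$

**Proof of Theorem 1.** Multiplying $\phi$ by a nonzero constant changes none of $V_\phi$, $G$, $K$. We may therefore assume that $\phi$ is nondecreasing and $\|\phi'\|_\infty=1$. Put $\varepsilon=1-s$ and $P=\mathbb E\,\phi'(Z)^2=1/G$.

The zero set of $\phi$ is an interval with endpoints $-\tau_2$ and $\tau_1$. Write $\bar\Phi(\tau_i)=\lambda_i\varepsilon$, so that $\lambda_1+\lambda_2\le1$ and $\tau_i\ge\tau$. A side with $\tau_i=\infty$ is omitted from all sums. For $x>0$ put $g_1(x)=\phi'(x)$ and $g_2(x)=\phi'(-x)$, and let $P_i=\int_0^\infty g_i\gamma$. Then $P_i\le\lambda_i\varepsilon$ and $P_1+P_2=\mathbb E\,\phi'(Z)\ge P$.

Fix $q\ge1$ and put $u=q^{-1/2}$. Writing $\phi$ as the integral of its derivative gives

$$\mathbb E\,\phi(\sqrt qZ)^2=\sum_i\int_0^\infty\!\!\int_0^\infty g_i(x)g_i(y)\,\bar\Phi\big(u\max(x,y)\big)\,dx\,dy.\tag{10}$$

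Differentiating in $q$, we obtain $PV_\phi'(q)=\sum_iB(g_i,g_i)$, where

$$B(f,g)=\iint f(x)g(y)\Gamma(x,y)\gamma(x)\gamma(y)\,dx\,dy,\qquad \Gamma(x,y)=\frac{u^3z\,e^{(1-u^2)z^2/2}}{2\gamma(\min(x,y))},$$

and $z=\max(x,y)$. Since $u\le1$, the kernel $\Gamma$ is increasing in each variable.

*Rearranging each side.* Let $f_i$ be the indicator of the interval $(\tau_i,b_i)$ of Gaussian mass $P_i$. If $b_i=\infty$ then $g_i=f_i$ almost everywhere. Otherwise $(g_i-f_i)(\psi-\psi(b_i))\ge0$ for every increasing $\psi$, so $\int g_i\psi\gamma\ge\int f_i\psi\gamma$. Applying this to each variable of $\Gamma$ in turn gives $B(g_i,g_i)\ge B(f_i,f_i)$.

*Merging the two sides.* For $0\le p\le e<1/2$, put $t=\bar\Phi^{-1}(e)$ and $b=\bar\Phi^{-1}(e-p)$, and define

$$H(e,p)=B(1_{(t,b)},1_{(t,b)})=u^3\int_t^b(x-t)x\gamma(ux)\,dx=u\int_t^b\big(\gamma(ux)-\gamma(ub)\big)\,dx.$$

The derivative $\partial_pH=u^3(b-t)b\,e^{(1-u^2)b^2/2}$ is nonnegative and increasing in $p$. Hence $H(e,\cdot)$ is increasing and convex, with $H(e,0)=0$. We claim that

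$$H(\lambda e,\lambda p)\ge\lambda H(e,p)\qquad(0<\lambda\le1).\tag{11}$$

With the change of variables $x_r=\bar\Phi^{-1}(\lambda r)$,

$$\frac{H(\lambda e,\lambda p)}{\lambda}=u\int_{e-p}^{e}\exp\Big(\frac{(1-u^2)x_r^2}{2}\Big)\Big[1-\exp\Big(-\frac{u^2(x_{e-p}^2-x_r^2)}{2}\Big)\Big]dr.$$

The bracket is $1$ if $p=e$. We have $-\lambda\partial_\lambda(x_r^2/2)=x_r\bar\Phi(x_r)/\gamma(x_r)$. By (9), both $x_r^2$ and $x_{e-p}^2-x_r^2$ increase as $\lambda$ decreases. This proves (11).

Using (11), then convexity with $H(\varepsilon,0)=0$, and then monotonicity,

$$PV'_\phi(q)\ge\sum_iH(\lambda_i\varepsilon,P_i)\ge\sum_i\lambda_iH(\varepsilon,P_i/\lambda_i)\ge H(\varepsilon,P_1+P_2)\ge H(\varepsilon,P).$$

The last term equals $PV'_{\tau,m}(q)$, which proves (6).

*The bound in terms of $K$.* By (9), $\Gamma(x,x)\bar\Phi(x)$ is increasing, so $\Gamma(\tau_i,\tau_i)\ge\Gamma(\tau,\tau)/\lambda_i$. Monotonicity of $\Gamma$ and the Cauchy–Schwarz inequality give

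$$PV'_\phi(q)\ge\Gamma(\tau,\tau)\sum_iP_i^2/\lambda_i\ge\Gamma(\tau,\tau)\,(\mathbb E\,\phi'(Z))^2.$$

Hölder's inequality gives $P^3\le(\mathbb E\,\phi'(Z))^2\,\mathbb E\,\phi'(Z)^4$. Therefore

$$V'_\phi(q)\ge\frac{\Gamma(\tau,\tau)}{K}=\frac1{K\gamma(\tau)^2}\,\frac{d}{dq}\bar\Phi(\tau/\sqrt q).$$

Integrating from $1$ to $q$ proves (7). ∎

## B Fixed points of the variance map for $\mathsf{CReLU}_{\tau,m}$ and $\mathsf{CST}_{\tau,m}$

Write $V=V_{\tau,m}$, $b=\tau+m$, $P=\Phi(b)-\Phi(\tau)$ and $u=q^{-1/2}$. Let $A_m(q)=(V(q)-1)/(q-1)$. By (10),

$$A_m(q)=\frac1P\int_\tau^b2(x-\tau)D_q(x)\,dx,\qquad D_q(x)=\frac{\bar\Phi(ux)-\bar\Phi(x)}{q-1},\tag{12}$$

where the values at $q=0$ and $q=1$ are defined by continuity. Differentiation gives the formulae of Price et al. (2024) and Dent and Tanner (2026):

$$V'(q)=\frac uP\int_\tau^b\big(\gamma(ux)-\gamma(ub)\big)dx>0,\qquad V''(q)=\frac{u^3}{2P}\Big[\tau\gamma(u\tau)-(\tau+mb^2u^2)\gamma(ub)\Big].\tag{13}$$

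**Lemma 5.**

(a) *For $m<\infty$, $V''$ has exactly one zero. The zero is simple, and $V''>0$ to its left.*

(b) *For every $q\ge0$, $A_m(q)$ is positive and strictly increasing in $m\in(0,\infty]$.*

(c) *For $m<\infty$ and $0\le q\le1$, $A_m(q)<1$.*

(d) *For $m<\infty$ and $q\ge1$, $A_m(q)\le mb\,D_q(\tau)/(\tau\gamma(b))$.*

*Proof.* (a) With $w=1/q$, the sign of $V''$ is that of $\tau e^{(b^2-\tau^2)w/2}-\tau-mb^2w$. This function of $w$ is strictly convex and tends to infinity. At $w=0$ it vanishes and has slope $m(\tau(b+\tau)/2-b^2)<0$.

(b) By (12), $A_m(q)$ is the conditional expectation of $2(1-\tau/Z)\cdot ZD_q(Z)/\gamma(Z)$ given $\tau<Z<\tau+m$. It suffices to show that $xD_q(x)/\gamma(x)$ is positive and increasing. At $q=1$ it equals $x^2/2$. For $q>1$ the claim follows from

$$D_q(x)=\frac{x}{q-1}\int_u^1\gamma(tx)\,dt.\tag{14}$$

For $q<1$, the substitution used in (9) gives

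$$\frac{xD_q(x)}{\gamma(x)}=\frac1{1-q}\int_0^{(u^2-1)x^2/2}\frac{xe^{-w}}{\sqrt{x^2+2w}}\,dw,$$

where both the integrand and the range increase with $x$.

(c) The map $V_{\tau,\infty}$ is convex with slope $1$ at $1$, so $A_\infty\le1$ on $[0,1]$. Now apply (b).

(d) By (14), $D_q(x)/x$ is decreasing, so $D_q(x)\le(b/\tau)D_q(\tau)$ on $[\tau,b]$. Insert this and $P\ge m\gamma(b)$ into (12). ∎

**Proof of Theorem 2.** For finite $m$, $A_m(q)$ is jointly continuous and tends to $0$ as $q\to\infty$, locally uniformly in $m$. Hence $\max_{q\ge1}A_m(q)$ is continuous in $m$. It is strictly increasing by Lemma 5(b), and tends to $0$ as $m\to0$ by Lemma 5(d). It exceeds $1$ for large $m$, since $A_\infty(2)>1$. Define $m_c$ as the unique level at which it equals $1$. Part 1 follows, with Lemma 5(c) covering $q\le1$.

By Lemma 5(c), $V(q)-q$ is positive on $[0,1)$ and has a simple zero at $1$. It is negative for large $q$. By Lemma 5(a) and Rolle's theorem, it has at most three zeros counted with multiplicity.

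At $m=m_c$, a maximizer of $A_m$ is a double zero, which proves part 2. For $m>m_c$, the function is positive somewhere in $(1,\infty)$, so it has exactly two more zeros and both are simple. Its signs determine the slopes at these zeros. They also determine the basins, since $V$ is increasing. This proves part 3.

Next let $q>1$. Rescaling (12) shows that $A_m(q)/\chi_\phi(q)$ is the value at $1/q$ of the function $A$ with parameters $(u\tau,um)$. By Lemma 5(c), this value is less than $1$. At a fixed point $A_m(q)=1$, so $\chi_\phi(q)>1$.

Finally let $\tau'>\tau$, and choose $m'$ with

$$\bar\Phi(\tau'+m')/\bar\Phi(\tau')=\bar\Phi(\tau+m_c(\tau))/\bar\Phi(\tau).$$

Strict log-concavity of $\bar\Phi$ gives $m'<m_c(\tau)$. By (11), $V'_{\tau',m'}\ge V'_{\tau,m_c(\tau)}$ on $[1,\infty)$. Hence $V_{\tau',m'}(q_c)\ge q_c$, and so $m_c(\tau')\le m'$. The asymptotic formula for $m_c$ is established in the next proof. ∎

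**Proof of Theorem 3.** *Part 1.* If $\phi$ is monotone and globally stable, (6) gives $V_{\tau,m}(q)\le V_\phi(q)<q$ for all $q>1$. Hence $m<m_c$. Conversely, $\mathsf{CReLU}_{\tau,m}$ is globally stable for each $m<m_c$.

*Part 2.* For $R\in(1,\infty]$ let $S_R=\sup_{1<q<R}D_q(\tau)$. Inequality (7) gives

$$K_R(s)\ge S_R/\gamma(\tau)^2.\tag{15}$$

We evaluate $S_R$ as $\tau\to\infty$. The function $q\mapsto\bar\Phi(\tau/\sqrt q)$ is convex for $q<\tau^2/3$. For finite $R$ and large $\tau$ it follows that

$$S_R=D_R(\tau)\sim\bar\Phi(\tau/\sqrt R)/(R-1).$$

For $R=\infty$, the mean value theorem gives $D_q(\tau)\le\tau\gamma(\sqrt\tau)/2=o(\tau^{-2})$ when $1<q\le\tau$. When $q\ge\tau$ we have $D_q(\tau)\le\kappa\tau^{-2}/(1-1/\tau)$. Choosing $q$ so that $\tau/\sqrt q$ maximizes $x^2\bar\Phi(x)$ gives a matching lower bound. Thus $S_\infty\sim\kappa/\tau^2$.

Take $m=c\gamma(\tau)/S_R$ with $c>0$ fixed. In both cases $m\tau\to0$, so $b\sim\tau$ and $\gamma(b)\sim\gamma(\tau)$. Consequently

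$$K(\mathsf{CReLU}_{\tau,m})=1/P\sim S_R/(c\gamma(\tau)^2).$$

If $c<1$, Lemma 5(c,d) shows that $0<A_m<1$ on $[0,R)$ for large $\tau$, so this activation is $R$-stable. If $c>1$, it is not $R$-stable for large $\tau$, by (15). It follows that

$$K_R(s)\sim S_R/\gamma(\tau)^2,\qquad m_c(\tau)\sim\gamma(\tau)/S_\infty\sim\tau^2\gamma(\tau)/\kappa.$$

The stated forms follow from $\gamma(\tau)\sim\tau(1-s)$ and $\tau^2\sim-2\log(1-s)$.

*Part 3.* Here $|\phi'|=1_{(\tau,\infty)}$ almost everywhere, and the zeros of $\phi$ above $\tau$ are isolated. So the sparsity is $s$, and $G=K=\sigma_w^2=1/(1-s)$. Since $0\le\sigma_w^2\phi^2\le1/2$, the map $V_\phi$ takes values in $[1/2,3/2]$. It is a contraction on that interval, because differentiating the Gaussian density gives

$$|V'_\phi(q)|=\frac1{2q}\Big|\mathbb E\big[(Z^2-1)\sigma_w^2\phi(\sqrt qZ)^2\big]\Big|\le\tfrac12\mathbb E|Z^2-1|\le\frac1{\sqrt2}.\qquad∎$$

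## C Variance propagation at finite width

This appendix proves Theorem 4. Write $V=V_{\tau,m}$ and $\delta=\delta(m)$. We continue the Markov chain $(\Sigma^l)$ beyond layer $L$, and write $\mathbb E_l$ and $\mathbb P_l$ for conditioning on $\Sigma^1,\dots,\Sigma^l$. All $O(\cdot)$ and $o(\cdot)$ terms have deterministic bounds that are uniform over the stated layers. "With high probability" means with probability tending to one.

Put $\Lambda=\frac13\log(L^3/N)$. Then

$$\Lambda\to\infty,\qquad\delta_c\to0,\qquad N\delta_c^3=3a^2v\Lambda,\qquad L\delta_c=e^{\Lambda(1+o(1))}.\tag{16}$$

### C.1 Concentration and reductions

We use Bernstein's inequality in the following form (Vershynin, 2018, Section 2.8). The average of $N$ i.i.d. centered variables with bounded subexponential norm exceeds $t$ in modulus with probability at most $2\exp(-cN\min(t^2,t))$, where $c>0$ depends only on the bound.

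We have $|\phi(x)|\le\min(1,m/\tau)|x|$ and $\sigma_w^{-2}\ge\min(1,m)\gamma(\tau+1)$. Hence $\sigma_w|\phi(x)|\le C|x|$ uniformly in $m$, and Bernstein's inequality applies to the average over channels in (2) whenever $q^l$ is bounded.

Let $e_N=C_0\sqrt{(\log L)/N}$. Let $T_0$ be the first $l\ge2$ such that $\|q^{l-1}\|_\infty\le2$ and some entry of $\Sigma^l-\mathbb E_{l-1}\Sigma^l$ exceeds $e_N$ in modulus. For a large constant $C_0$, a union bound gives $T_0>L$ with high probability. Moreover, since $\Lambda=o(N)$,

$$\frac{e_N^2}{\delta_c^2}=O\Big(\frac{\Lambda+\log N}{N^{1/3}\Lambda^{2/3}}\Big)\to0.$$

By passing to subsequences, we may assume that $\delta/\delta_c\to\lambda\in[0,\infty]\setminus\{1\}$, and that $m$ is either bounded or tends to infinity.

If $m\le m_1$, we are in part 1. Lemma 5(b,c) gives $0<A_m\le A_{m_1}\le\theta<1$ on a fixed neighborhood of $1$. By induction, $\|q^l-\mathbf1\|_\infty\le e_N/(1-\theta)$ for $l<T_0$. This settles the bounded case.

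Assume from now on that $m\to\infty$, so $\delta\to0$. If $\lambda=\infty$, replace $L$ by the larger depth $\lceil N^{1/3}\exp(N\delta^3/(24a^2v))\rceil$. The new depth satisfies the hypotheses with $\lambda=2$, and part 1 for it implies part 1 for the original depth. We may therefore assume $\lambda<\infty$.

By (13), $V'$ and $V''$ converge locally uniformly on $(0,\infty)$ to $V'_{\tau,\infty}$ and $V''_{\tau,\infty}$, and $V''_{\tau,\infty}(1)=2a$.

Fix a compact interval $I$ with $0$ in its interior, and define

$$X_l=\frac{a(\bar q^l-1)}{\delta_c},\qquad T=\min\big\{L,\ T_0,\ \inf\{l:X_l\notin I\}\big\}.$$

### C.2 Synchronization of the locations

**Lemma 6.** *There is a deterministic $l_0\to\infty$, with $l_0=O(\log N)$, such that:*

(a) *$\|q^l-\mathbf1\|_\infty=o(\delta_c)$ if $l\le l_0$ and $l<T_0$;*

(b) *$d_l:=\|q^l-\bar q^l\mathbf1\|_2=o(\delta_c)$ if $l\le T$ and $l<T_0$;*

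(c) *every entry of $\Sigma^l$ is $1+o(1)$ if $l_0\le l<T$.*

*Proof.* The symmetric circulant matrix $\mathcal A$ contracts vectors of mean zero by some factor $\theta<1$ in the Euclidean norm. For $n=1$ this is vacuous. Otherwise, each nontrivial Fourier eigenvalue is an average of unit complex numbers that are not all equal.

Choose $r\in(1,2]$ with $r\theta<1$, and $\eta_0\in(0,1)$ such that $0<V'\le r$ on $[1-\eta_0,1+\eta_0]$ for large $N$. If $\|q^l-\mathbf1\|_\infty\le\eta_0$ and $l+1<T_0$, then

$$\|q^{l+1}-\mathbf1\|_\infty\le2\|q^l-\mathbf1\|_\infty+e_N,\qquad d_{l+1}\le r\theta d_l+\sqrt n\,e_N.$$

Take $l_0=\lfloor\frac12\log_2(\delta_c/e_N)\rfloor$. The first inequality gives (a), with the bound $2^{l_0}e_N\le\sqrt{\delta_ce_N}$. Since $\bar q^l=1+O(\delta_c)$ for $l<T$, the second gives $d_l=O(e_N)$ by induction. This proves (b).

For (c), let $c_j$ be the orthonormal Hermite coefficients of $\sigma_w\phi$ at $m=\infty$. The EoC condition is $\sum_jjc_j^2=1$. The correlation map of the unclipped activation is

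$$\mathcal R(\rho)=1-\sum_jc_j^2(1-\rho^j).$$

Some $c_j$ with $j\ge2$ is nonzero, so $\mathcal R(\rho)>\rho$ on $[-1,1)$. For each $\eta>0$ there is therefore $c_\eta>0$ with $\mathcal R(\rho)\ge\min(\rho+c_\eta,1-\eta)$ on $[-1,1]$.

Let $\rho_l$ be the smallest correlation coefficient of $\Sigma^l$. Before time $T$, all variances are $1+o(1)$ and the noise in (2) is at most $e_N$. Also, $\sigma_w\phi(\sqrt qZ)$ converges in $L^4$ to its unclipped counterpart at $q=1$ as $m\to\infty$ and $q\to1$. Hence, for $l+1<T$,

$$\rho_{l+1}\ge\min(\rho_l+c_\eta,1-\eta)-o(1).$$

For large $N$ this gives $\rho_l\ge1-2\eta$ whenever $1+4/c_\eta\le l<T$. Since $l_0\to\infty$ and $\eta$ is arbitrary, (c) follows. ∎

On the event $\Omega=\{T_0>l_0\}$, which has high probability, we now have $T>l_0$ and $X_{l_0}=o(1)$.

### C.3 An exponential estimate for one layer

**Lemma 7.** *Let $U:\mathbb R\to\mathbb R$ have a bounded Lipschitz derivative, and put*

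$$\mathcal HU(x)=U'(x)\big(x^2-\lambda x+U'(x)/6\big).$$

*For $l_0\le l<T$,*

$$\log\mathbb E_l\,e^{\Lambda(U(X_{l+1})-U(X_l))}=\Lambda\delta_c\big(\mathcal HU(X_l)+o(1)\big).$$

*Proof.* For $y=O(\delta_c)$ we have $V(1+y)=1+(1-\delta)y+(a+o(1))y^2$. Average this over the entries of $q^l$. The linear term averages exactly, and Lemma 6(b) controls the quadratic term. The result is

$$X_{l+1}-X_l=\delta_c\big(X_l^2-\lambda X_l+o(1)\big)+\xi.$$

Here $\xi$ is $a/\delta_c$ times the centered average of the $N$ conditionally i.i.d. variables $\frac{\sigma_w^2}{n}\sum_\alpha\phi(h_i^l(\alpha))^2$. These are uniformly subexponential. By Lemma 6(c), their variance is $v+o(1)$. Their centered cumulant generating function is thus $(v+o(1))t^2/2$ as $t\to0$.

For bounded $p$, take $t=\Lambda pa/(N\delta_c)=p\delta_c^2/(3av)$. By (16),

$$\log\mathbb E_l\,e^{\Lambda p\xi}=\Lambda\delta_c\big(p^2/6+o(1)\big).\tag{17}$$

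Now let $p=U'(X_l)$. The first-order Taylor remainder of $U$ at an increment $\Delta$ is $O(\min(\Delta^2,|\Delta|))$. Hence

$$\Lambda\big(U(X_{l+1})-U(X_l)\big)=\Lambda\delta_c\big(p(X_l^2-\lambda X_l)+o(1)\big)+\Lambda p\xi+\zeta,$$

with $|\zeta|\le C\Lambda\min(\xi^2,|\xi|)$. Bernstein's inequality gives

$$\mathbb P_l(|\xi|>t)\le2\exp\big(-cN\delta_c^2\min(t^2,t)\big).$$

Since $N\delta_c^2=3a^2v\Lambda/\delta_c$, it follows that $\mathbb P_l(|\zeta|>t)\le2e^{-c't/\delta_c}$. So $\log\mathbb E_l\,e^{C'|\zeta|}=O(\delta_c)=o(\Lambda\delta_c)$ for each fixed $C'$.

For fixed $r>1$, Hölder's inequality now gives

$$r\log\mathbb E_l\,e^{\Lambda p\xi/r}-o(\Lambda\delta_c)\le\log\mathbb E_l\,e^{\Lambda p\xi+\zeta}\le\frac1r\log\mathbb E_l\,e^{r\Lambda p\xi}+o(\Lambda\delta_c).$$

Apply (17), let $N\to\infty$, and then let $r\downarrow1$. ∎

**Lemma 8.** *Suppose in addition that $U\ge0$, $U(0)=0$, and $\mathcal HU\le0$ on $I$, with strict inequality wherever $U>0$. Then $\mathbb P(U(X_T)\ge1+2\eta)\to0$ for each $\eta>0$.*

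*Proof.* Put $f_l=e^{\Lambda U(X_l)}$ and let $l_0\le l<T$. On the compact set $\{x\in I:U(x)\ge\eta\}$, the function $\mathcal HU$ has a negative upper bound. So for large $N$, Lemma 7 gives $\mathbb E_lf_{l+1}\le f_l$ when $U(X_l)\ge\eta$. Otherwise it gives

$$\mathbb E_lf_{l+1}-f_l\le e^{\Lambda\eta}(e^{\Lambda\delta_c}-1)\le\Lambda\delta_c\,e^{\Lambda(\eta+\delta_c)}.$$

Summing over at most $L$ layers and using (16),

$$\mathbb E[f_T1_\Omega]\le e^{o(\Lambda)}+L\Lambda\delta_c\,e^{\Lambda(\eta+\delta_c)}=e^{\Lambda(1+\eta+o(1))}.$$

Markov's inequality completes the proof. ∎

### C.4 Stability for $\lambda>1$

Take $I=[-1,1]$ and $1<\mu<\lambda$. Let $U(x)=3\mu x^2-2x^3$ on $I$, continued along its tangent lines outside $I$. On $I$ we have $U\ge0$ and

$$\mathcal HU(x)=-6(\lambda-\mu)x^2(\mu-x),$$

so Lemma 8 applies. Outside $I$ we have $U\ge3\mu-2>1$. With high probability, therefore, $X_T\in I$ and $T_0>L$, which forces $T=L$. Lemma 6(b) then gives $\max_{l\le L}\|q^l-\mathbf1\|_\infty=O(\delta_c)$. This proves part 1.

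### C.5 Divergence for $\lambda<1$

Fix $M>1$. By Lemma 5(a) and the convergence of $V''$, for large $N$ the map $V$ is convex on $[0,n(1+M)]$. Also $V''\ge4c_1$ on $[1,1+M]$, for some $c_1=c_1(M)>0$. Fix $C_1\ge a/c_1$ and take $I=[-2,C_1]$.

*Crossing the barrier.* First let $U(x)=\max(-x,0)^3$ for $x\ge-2$, continued along its tangent line for $x<-2$. Then $\mathcal HU(x)=-3x^2(x^2/2-\lambda x)<0$ on $[-2,0)$, and $U\ge8$ to the left of $I$. By Lemma 8, $X_T\ge-2$ with high probability.

Next choose $\eta>0$ with $\lambda^3+\pi\eta<1$, and take instead

$$U(x)=\int_{-\infty}^x\Big(6(\lambda y-y^2)_++\frac{\eta}{1+y^2}\Big)dy.$$

Then $0\le U\le\lambda^3+\pi\eta$ and $\mathcal HU>0$ on $I$. By Lemma 7, the conditional mean increment of $e^{\Lambda U(X_l)}$ is at least $c\Lambda\delta_c$ for $l_0\le l<T$. Summing and using (16),

$$\mathbb E[(T-l_0)1_\Omega]\le\frac{e^{\Lambda(\lambda^3+\pi\eta)}}{c\Lambda\delta_c}=o(L).$$

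With high probability, then, $T\le L/2$, $T<T_0$ and $X_T\ge-2$. These three facts imply $X_T>C_1$.

*Reaching the level $M$.* Put $y_l=\bar q^l-1$ and $y_*=\delta_c/c_1$. Suppose that $y_*\le y_l\le M$. All entries of $q^l$ then lie in $[0,n(1+M)]$. Jensen's inequality and $\delta\le\delta_c$ give

$$\mathbb E_ly_{l+1}\ge V(1+y_l)-1\ge(1-\delta)y_l+2c_1y_l^2\ge y_l+c_1y_l^2.\tag{18}$$

The conditional variance of $y_{l+1}$ is $O(1/N)$.

Let $g(y)=1/y$ for $y\ge y_*$, continued along its tangent line for $y<y_*$. This function is positive and decreasing, with $0\le g''\le2/y_*^3$. Expanding it around $\mathbb E_ly_{l+1}$ gives

$$\mathbb E_l\,g(y_{l+1})\le g(y_l+c_1y_l^2)+O\Big(\frac1{Ny_*^3}\Big)\le g(y_l)-\frac{c_1}{1+c_1M}+O(1/\Lambda)\le g(y_l)-c_2$$

for a constant $c_2>0$ and all large $N$.

Let $T'$ be the first $l\ge T$ with $y_l\notin[y_*,M]$. On $\{X_T>C_1\}$ we have $y_T\ge y_*$ and $g(y_T)\le a/(C_1\delta_c)$. On this event, optional stopping gives

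$$\mathbb E_T(T'-T)\le\frac{a}{c_2C_1\delta_c}=o(L),\qquad\mathbb P_T(y_{T'}<y_*)\le\frac{g(y_T)}{g(y_*)}\le\frac a{c_1C_1}.$$

So $y_l$ exceeds $M$ by layer $L$ with probability at least $1-a/(c_1C_1)-o(1)$.

*Remaining above $M$.* Suppose that $y_l\ge M$, and put $t=\sqrt{(1+M)/\bar q^l}\le1$. Since $|\phi(tx)|\le|\phi(x)|$, the value $\bar q^{l+1}$ is at least the value obtained by using $th^l$ in (2). By (18), the latter has conditional mean at least $1+M+c_1M^2$. Its summands are uniformly subexponential, so $\mathbb P_l(y_{l+1}<M)\le2e^{-cN}$. A union bound over $L=e^{o(N)}$ layers now yields

$$\liminf_{N\to\infty}\mathbb P(\bar q^L\ge1+M)\ge1-\frac a{c_1C_1}.$$

The left side does not depend on $C_1$, so we may let $C_1\to\infty$. As $M$ was arbitrary, part 2 follows.

### C.6 The formula for the clipping magnitude

By Lemma 5(b), $\delta(m)=1-A_m(1)$ is decreasing. Fix $t\in\mathbb R$ and take $m=m_{N,L}+t/\sqrt w$. Since $w\to\infty$, we have $m\sim\sqrt w$ and $(\tau+m)^2=w+\log w+2t+o(1)$. Then (3) and (8) give

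$$\delta(m)\sim\frac{e^{-w/2-t}}{\sqrt{2\pi}\,\bar\Phi(\tau)}=e^{-t}\delta_c.$$

This proves the last assertion of Theorem 4. ∎
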